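\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diam}{diam}
\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf Exact order of the loss in chaining bounds for random fields\\[2mm]
with prescribed tails of increments, without Cram\'er's condition}

\vspace{5mm}
{\bf Abstract}
\end{center}

Let the increments of a random field satisfy
$\PP(|\xi(s)-\xi(t)|>d_k(s,t))\le e^{-H(k)}$, $k=0,1,\dots$, where $H$ is convex with slopes greater than $1$ and $d_k\le d_{k+1}\le e\,d_k$ are pseudometrics. We compare the best chaining bound for the expected oscillation over $n$ points with the best bound that these hypotheses imply. The worst ratio has exact order $\lambda/\ln(1+\lambda)$, where $\lambda$ is the smaller of $H^{-1}(\ln n)$ and the number of steps in which the $d_k$ are required to double. For general $H$ the extremal example has auxiliary points besides the $n$ given ones. In the subgaussian and all sub-Weibull scales none are needed, the hypotheses may equally be stated through moments or Orlicz norms, and the worst ratio without a doubling requirement is of order $\ln\ln n/\ln\ln\ln n$. In every scale there is a field on a countable set whose increment tails force boundedness, although no chaining bound for it is finite.

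\section{Notations. Definitions. Earlier results. Statement of the problem.}

For a random variable $\zeta$ write $|\zeta|_p=(\E|\zeta|^p)^{1/p}$. The Grand Lebesgue Space $G\psi$ with generating function $\psi$ has the norm $\|\zeta\|_{G\psi}=\sup_{p\ge1}|\zeta|_p/\psi(p)$. Markov's inequality gives
\[
\PP\big(|\zeta|>u\|\zeta\|_{G\psi}\big)\le\exp\big(-h_\psi^*(\ln u)\big),\qquad
h_\psi^*(y)=\sup_{p\ge1}\,\big(py-p\ln\psi(p)\big). \tag{1.1}
\]
Kozachenko, Ostrovsky and Sirota [9] studied when this tail estimate, the $G\psi$ norm and an Orlicz norm carry the same information, with no exponential moments assumed. They proposed random vectors and the central limit theorem in Banach spaces as the next steps. In such applications the one-dimensional estimates are applied to the increments of a field, and chaining turns them into a bound for its maximum, as in [12].

Let $\xi$ be a random field on a finite set $V$, let $T\subset V$, and put
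$\osc_T\xi=\max_{s,t\in T}|\xi(s)-\xi(t)|$.
A {\it chaining scheme} $\mathcal N$ is a family of pairs $f=\{s,t\}\subset V$, called {\it links}, with lengths $\tau_f\ge0$. Write $|\Delta_f\xi|=|\xi(s)-\xi(t)|$, and let $\diam_T\mathcal N$ be the largest shortest-path distance in $\mathcal N$ between two points of $T$. Summation along shortest paths gives
$\osc_T\xi\le\diam_T\mathcal N+\sum_f(|\Delta_f\xi|-\tau_f)_+$. Hence
\[
\E\osc_T\xi\le\Gamma_\xi(T):=\inf_{\mathcal N}\Big\{\diam_T\mathcal N+\sum_{f\in\mathcal N}\E\big(|\Delta_f\xi|-\tau_f\big)_+\Big\}. \tag{1.2}
\]
The terms of the last sum are called the {\it prices} of the links. The usual proofs of Dudley's bound and of the generic chaining bounds exhibit particular schemes. In (1.2) the graph and the thresholds are arbitrary, and chains may pass through the {\it auxiliary points} $V\setminus T$.

{\bf Our aim is to determine, up to multiplicative constants, how much of the information in the tails of the increments can be lost by the best chaining scheme.}

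The answer is Theorem 5.2. Under the hypotheses of Section 2, the loss is bounded if the prescribed quantiles of all increments double within a bounded number of levels. Without this requirement it is unbounded, even in the subgaussian scale.

We recall the closest earlier work. For Gaussian fields generic chaining gives the true order of the maximum (Talagrand [13]). For one metric and one Orlicz condition, majorizing measures suffice for boundedness, and they are necessary when the Young function grows fast enough; see [14], [2], and [3] for the relation to chaining trees. For power moment conditions they need not be necessary [14]. Chaining with several metrics is used for mixed tails [5], and with all the moment metrics in the bound of Lata{\l}a and Mendelson. Lata{\l}a and Tkocz [10] reversed that bound for linear forms in independent variables whose moments grow regularly and not too slowly.

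Without the last restriction the moment chain can exceed the maximum of the given field, see [10, Remark 2] and [8]. Our question is different in two ways. We allow {\it every} scheme, and we compare it with the {\it worst} field obeying the increment bounds.

In combinatorial terms, we compare one network with an average of many paths. Gaps of this type are known in network design [15], [11], [4], and a tight logarithmic gap for the cost-distance problem was obtained in [7]. There each edge has a fixed price. Here lengthening a link by a constant factor can raise its failure probability to a power, and the example must withstand this.

{\it Below, $c,C$ denote positive constants which may change from line to line, and $\asymp$ means equivalence up to such constants. Unless stated otherwise they depend only on the number $b$ of Section 2.}

\section{Systems of increment bounds.}

Fix $b>1$. A {\it scale} is a convex sequence $H(k)$, $k=0,1,\dots$, with $H(0)=0$ and $H(1)\ge b$. Put
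\[
\pi_k=e^{-H(k)},\qquad \ell(n)=\min\{k:\ H(k)\ge\ln n\},\quad n\ge2 .
\]
By convexity $\pi_{k+a}\le e^{-ba}\pi_k$ for $a\ge0$.

A {\it system} on $V$ is a sequence of pseudometrics with
\[
d_k\le d_{k+1}\le e\,d_k,\qquad k\ge0. \tag{2.1}
\]
It has {\it doubling time} $\kappa\in\{1,2,\dots\}$ if $d_{k+\kappa}\ge2d_k$ for all $k$. The value $\kappa=\infty$ means that nothing is required. A field $\xi$ is {\it admissible} if
\[
\PP\big(|\xi(s)-\xi(t)|>d_k(s,t)\big)\le\pi_k,\qquad s,t\in V,\quad k\ge0. \tag{2.2}
\]
The best bound that follows from (2.2) is
\[
S(T)=\sup\{\E\osc_T\xi:\ \xi\text{ admissible}\}.
\]
The best chaining bound computed from (2.2) is
\[
\Gamma(T)=\inf_{\mathcal N}\Big\{\diam_T\mathcal N+\sum_{f\in\mathcal N}\pi_{k_f}\tau_f\Big\},
\]
where each link is assigned a {\it level} $k_f$ and has length $\tau_f=d_{k_f}(f)$.

{\bf Lemma 2.1.} {\it Let $C_0=(e-1)/(1-e^{1-b})$. For every admissible $\xi$ and every pair $f$,
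\[
\E\big(|\Delta_f\xi|-d_k(f)\big)_+\le C_0\,\pi_k\,d_k(f). \tag{2.3}
\]
Consequently $\Gamma_\xi(T)\le C_0\Gamma(T)$ and $S(T)\le C_0\Gamma(T)$. Moreover, $\diam(T,d_0)\le S(T)$.}

{\bf Proof.} Integration of the tail bounds the left side of (2.3) by
$\sum_{a\ge0}(d_{k+a+1}-d_{k+a})\pi_{k+a}\le(e-1)d_k\pi_k\sum_{a\ge0}e^{(1-b)a}$.
For the last assertion, the non-random fields $d_0(t,\cdot)$ are admissible. $\Box$

{\bf Example 2.1.} Let $\psi$ be finite at some $p>1$ and let $h^*_\psi$ be finite everywhere. Then $H(k)=h_\psi^*(k_0+k)-h_\psi^*(k_0)$ is a scale for large $k_0$ and some $b>1$. By (1.1), a field with $\|\xi(s)-\xi(t)\|_{G\psi}\le d(s,t)$ is admissible for $d_k=e^{k_0+k}d$. This is the classical case, and here $\kappa=1$. In a general system each increment has its own tail, whose quantiles grow at most as fast as in the classical case. For instance, a Bernstein inequality with two metrics gives $d_k=e^{k/2}d'+e^kd''$, with $H(k)$ of order $e^k$ and $\kappa=2$.

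The {\it loss of chaining} is
\[
G(n,\kappa)=\sup\ \Gamma(T)/S(T),
\]
the supremum being over all finite $V$, all systems on $V$ with doubling time $\kappa$, and all $T\subset V$ with $|T|\le n$ and $S(T)>0$. The same supremum restricted to $V=T$ is denoted by $G_0(n,\kappa)$.

\section{Auxiliary estimates on the discrete cube.}

Write $|x-y|$ for the Hamming distance. We need many large subsets of a cube, each close to a typical point, such that a small set lying near a few given points misses half of them. The idea comes from the directed Steiner tree examples of Zosin and Khuller [15] and of Li and Laekhanukit [11, Lemma 3.1]. In the version below the two size thresholds can be chosen separately, and long moves in the cube are allowed.

{\bf Lemma 3.1.} {\it Let $h\ge2$, $R$, $\theta$, $M$ be positive integers such that $R$ divides $\theta$, $\theta\ge100\ln h$ and $M\ge e^\theta$. There are $D\le60h^2\theta^3$ and sets $J_1,\dots,J_M\subset\{-1,1\}^D$ with the following properties.

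{\rm(a)} $|J_j|\ge e^{-3R}2^D$. The uniform laws on the cube and on $J_j$ have a coupling with mean Hamming distance at most $2\theta$.

{\rm(b)} Let $\mathcal A,\mathcal B$ be subsets of the cube with $|\mathcal A|\le e^{R/32}/8$ and $|\mathcal B|\le e^{\theta/8}/8$. Then for at least $M/2$ indices $j$, no point of $\mathcal B\cap J_j$ is within distance $h^2\theta^2$ of $\mathcal A$.}

{\bf Proof.} Put $\Lambda=\theta/R$ and $s=R\Lambda^2$, so that $sR=\theta^2$. Take $s$ blocks of $60h^2\theta$ coordinates each, and let $D$ be the total number of coordinates. Let $v\in\{-1,0,1\}^D$ have exactly one non-zero entry in every block, with independent uniform positions and signs. Define
\[
J(v)=\{x:\ \langle x,v\rangle\ge\theta/2\}.
\]

Fix $v$ and let $x$ be uniform. Split $X=\langle x,v\rangle$ into $R$ independent sums of $\Lambda^2$ signs. By the Paley--Zygmund inequality and symmetry, each is at least $\Lambda/2$ with probability at least $3/32>e^{-3}$. Thus $\PP(X\ge\theta/2)\ge e^{-3R}$.

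Let $X'$ be independent of $x$, with the law of $X$ given $X\ge\theta/2$. From $e^{u\E X'}\le e^{3R+su^2/2}$, $u>0$, we get $\E X'\le\sqrt6\,\theta$. Flip $|X-X'|/2$ coordinates of $x$, chosen uniformly among those whose flipping moves $X$ towards $X'$. By symmetry the result is uniform on $J(v)$. The mean number of flips is at most $(\sqrt s+\sqrt6\,\theta)/2\le2\theta$. So every $J(v)$ satisfies (a).

Now fix points $a,x$ with $|a-x|\le h^2\theta^2$ and let $v$ be random. Then
\[
\PP\big(\langle a,v\rangle\ge\theta/4\big)\le e^{-R/32},\qquad
\PP\big(\langle x-a,v\rangle\ge\theta/4\big)\le e^{-\theta/8}. \tag{3.1}
\]
The first bound is Hoeffding's inequality. The second event requires $a$ and $x$ to differ in at least $\theta/8$ coordinates of the support of $v$. The number of such coordinates is a sum of independent indicators with total mean at most $\theta/60$. Chernoff's bound gives $(8e/60)^{\theta/8}\le e^{-\theta/8}$.

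Take independent copies $v_1,\dots,v_M$ of $v$. For each event in (3.1), its frequency in this sample exceeds twice the stated bound with probability at most $\exp(-Me^{-\theta/8}/3)$. There are at most $2^D+4^D\le e^{2D}$ events, and $Me^{-\theta/8}\ge e^{7\theta/8}>6D$. Hence some sample has no such excess. Fix it and put $J_j=J(v_j)$.

For each $x\in\mathcal B$ within distance $h^2\theta^2$ of $\mathcal A$, fix a nearest point $a(x)\in\mathcal A$. If $x\in J_j$, then $\langle a(x),v_j\rangle\ge\theta/4$ or $\langle x-a(x),v_j\rangle\ge\theta/4$. The proportion of indices $j$ for which this happens for some $x$ is at most
$2|\mathcal A|e^{-R/32}+2|\mathcal B|e^{-\theta/8}\le1/2$. $\Box$

\section{Main results: upper estimate for the loss of chaining.}

{\bf Theorem 4.1.} {\it Let a system have doubling time $\kappa\le\infty$, let $|T|\le n$, and put $\lambda=\min(\kappa,\ell(n))$. Then
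\[
\Gamma(T)\le C\,\frac{\lambda}{\ln(1+\lambda)}\,S(T). \tag{4.1}
\]}

For $\kappa<\infty$ this shows that chaining is optimal up to a factor independent of the number of points. No independence or linear structure is assumed.

Fix an integer $j\ge1$ and put
\[
I=\lceil\ell(n)/j\rceil,\qquad q_i=\pi_{ij},\qquad \rho_i=d_{(i+2)j},\qquad B_i(t,r)=\{s\in T:\ \rho_i(t,s)\le r\}.
\]
For a probability measure $\mu$ on $T$ and $t\in T$ define
\[
\varepsilon_i(t)=\min\{r\ge0:\ \mu(B_i(t,r))\ge q_i\},\qquad1\le i<I.
\]
Put also $\varepsilon_0=\diam(T,\rho_0)$, which is at most $e^{2j}S(T)$. We may assume $\varepsilon_0>0$, since otherwise $\Gamma(T)=0$.

The first lemma follows the pattern of Fernique's and Talagrand's arguments for one metric [14]: a test field with a random centre, and then a minimax theorem. We use Ky Fan's inequality [6]. It states that if $X$ is a compact convex set and $F:X\times X\to\mathbb R$ is lower semicontinuous in the first variable and concave in the second, then $\min_x\sup_yF(x,y)\le\sup_xF(x,x)$.

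{\bf Lemma 4.1.} {\it Let $K=2(\lambda/j+1)+e^{2j+2}$. There is a measure $\mu$ such that $\sum_{1\le i<I}\varepsilon_i(t)\le2KS(T)$ for all $t\in T$.}

{\bf Proof.} First we check that for every $k$
\[
\sum_{1\le i<I,\ ij\le k+1}\rho_i\le K\,d_k. \tag{4.2}
\]
By (2.1), the terms with $(i+2)j>k$ contribute at most $e^{2j+2}d_k$. Each other term is at most $d_k$, and there are at most $\ell(n)/j$ of them. If $\kappa<\infty$, every $\kappa$ consecutive levels contain at most $\kappa/j+1$ of these terms, so their sum is also at most $2(\kappa/j+1)d_k$. This gives (4.2).

Take any $\mu$, let $\omega$ have law $\mu$, and put
\[
\xi(s)=\frac1K\sum_{1\le i<I}\Big(\frac{\varepsilon_i(\omega)}2-\rho_i(\omega,s)\Big)_+,\qquad s\in V.
\]
For fixed $s$, let $U$ be the set of $\omega$ for which the $i$-th term is non-zero. If $\omega_0\in U$ maximizes $\varepsilon_i$ on $U$, then $U$ lies in the open $\rho_i$-ball with centre $\omega_0$ and radius $\varepsilon_i(\omega_0)$. Hence $\mu(U)<q_i$.

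For given $s,t,k$, the probability that some term with $ij\ge k+2$ is non-zero at $s$ or at $t$ is therefore at most $2\sum_{a\ge2}\pi_{k+a}\le\pi_k$. Outside this event $|\xi(s)-\xi(t)|\le d_k(s,t)$ by (4.2). So $\xi$ is admissible.

For fixed $\omega$, the set $\{s\in T:\xi(s)\ne0\}$ has measure at most $\sum_{i\ge1}q_i<1$. Thus $\osc_T\xi\ge\xi(\omega)$, and
\[
\int\sum_{1\le i<I}\varepsilon_i\,d\mu\le2KS(T)\qquad\text{for every }\mu.
\]
Each $\varepsilon_i(t)=\varepsilon_i^\mu(t)$ is lower semicontinuous in $\mu$, because $\varepsilon_i(t)\le r$ means $\mu(B_i(t,r))\ge q_i$. Apply Ky Fan's inequality to $F(\mu,\nu)=\int\sum_{1\le i<I}\varepsilon_i^\mu\,d\nu$. $\Box$

The metrics $\rho_i$ need not grow geometrically, so a chain may drift far from its starting point. To control this we choose nets in the order of the {\it remaining} length of the chain. A similar ordering by cost is used for multi-level facility location in [1].

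{\bf Lemma 4.2.} {\it For every $\mu$ we have $\Gamma(T)\le C\max_{t\in T}\sum_{0\le i<I}\varepsilon_i(t)$.}

{\bf Proof.} Let $r_0$ be the least integer power of $2$ not below $\varepsilon_0$. For $1\le i<I$ let $r_i(t)$ be the least such power not below $\max(\varepsilon_i(t),r_{i-1}(t)/2)$. Then $r_i\le\max(2\varepsilon_i,r_{i-1}/2)$. It follows that $r_i\le2e^{ij}r_0$ and that
\[
L:=\max_t\sum_{i<I}r_i(t)\le4\max_t\sum_{i<I}\varepsilon_i(t).
\]
Put $\Phi_i=r_0+\dots+r_i$ and $\Phi_{-1}=0$.

{\it The scheme.} Fix $0\le i<I$ and a value $r$. List the points with $r_i(t)=r$ in the order of increasing $\Phi_{i-1}$. Keep a point if its $\rho_i$-distance from all points kept earlier in this list exceeds $4r$. Let $T_i$ be the set of all kept points, for all values of $r$. Every $t\in T$ has a parent $p_i(t)\in T_i$ with
\[
\rho_i(t,p_i(t))\le4r_i(t),\qquad\Phi_{i-1}(p_i(t))\le\Phi_{i-1}(t).
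\]
The set $T_0$ is a single point. Put $T_I=T$, and join each $v\in T_{i+1}$ to $p_i(v)$ by a link of level $(i+2)j$. By induction on $i$, each $v\in T_{i+1}$ is at distance at most $4\Phi_i(v)$ from $T_0$ in this scheme. So $\diam_T\mathcal N\le8L$.

{\it The prices.} Since $nq_I\le1$, the links from $T_I$ contribute at most $4L$ to $\sum_f\pi_{k_f}\tau_f$. Since $r_{i-1}\le2r_i$, the other links contribute at most
\[
8\sum_{1\le i<I}\ \sum_{v\in T_i}q_{i+1}\,r_i(v). \tag{4.3}
\]
Let $v\in T_i$, $r=r_i(v)$, and $U_a(v)=B_i\big(v,(2-\frac1{a+1})r\big)$. Let $a=a(v)$ be the largest number in $\{0,\dots,i-1\}$ with $\mu(U_a(v))\ge q_{i-a}$; the number $0$ has this property. We claim that
\[
r\le(a+1)(a+2)\,e^{(a+1)j}\,r_{i-a-1}(x)\qquad\text{for }x\in U_a(v). \tag{4.4}
\]
For $a=i-1$ this follows from $r_i\le2e^{ij}r_0$. For $a<i-1$, the set $U_{a+1}(v)$ has measure less than $q_{i-a-1}$. By (2.1) it contains the $\rho_{i-a-1}$-ball with centre $x$ and radius $e^{-(a+1)j}r/((a+1)(a+2))$. This radius is therefore less than $\varepsilon_{i-a-1}(x)$, which proves (4.4).

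We also have $q_{i+1}\le e^{-b(a+1)j}\mu(U_a(v))$. Fix $i$, $a$ and $x$. The points $v\in T_i$ with $a(v)=a$ and $x\in U_a(v)$ have distinct radii, because kept points with equal radius $r$ are more than $4r$ apart. These radii are powers of $2$, so their sum is at most twice the right side of (4.4). Hence (4.3) is at most
\[
16\sum_{a\ge0}(a+1)(a+2)\,e^{(1-b)(a+1)j}\int\sum_{a<i<I}r_{i-a-1}\,d\mu\le CL.\qquad\Box
\]

{\bf Proof of Theorem 4.1.} The two lemmas give $\Gamma(T)\le C(\lambda/j+e^{2j})S(T)$. Take $j=\max(1,\lfloor\frac14\ln\lambda\rfloor)$. $\Box$

\section{Main results: lower estimate and exact order of the loss.}

{\bf Theorem 5.1.} {\it Let $H$ be any scale, let $h\ge2000$ be an integer, and put $z_*=4000h\lceil4\ln h\rceil$. There are finite sets $T_*\subset V$ with
\[
\ln|T_*|\le H(z_*+1),\qquad\ln|V|\le H(z_*)^7,
\]
and a centred field $\eta$ on $V$ with
\[
\Gamma_\eta(T_*)\ge h^2/40. \tag{5.1}
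\]
For every integer $Z\ge z_*$ there is a system on $V$ with doubling time $Z+1$, for which $\eta$ is admissible and
\[
S(T)\le Ch\qquad\text{whenever }T\subset V,\ \ln|T|\le H(Z). \tag{5.2}
\]}

Note that the schemes in (5.1) may use the exact laws of all increments of $\eta$.

{\bf Proof.} {\it Step 1. Parameters.} Put $r=\lceil4\ln h\rceil$ and $z_i=4000ri$ for $0\le i\le h$, so that $z_h=z_*$. Let $N_i$ be the largest power of $2$ not exceeding $e^{H(z_i)}$. For $i<h$ put $y_i=z_i+200r$, $M_i=N_{i+1}/N_i$ and
\[
\alpha_i=H(z_i+r)-H(z_i),\qquad\beta_i=H(y_i+r)-H(z_i),\qquad R_i=\lceil64\alpha_i\rceil.
\]
Let $\theta_i$ be the least multiple of $R_i$ not below $16\beta_i$. Convexity gives $\alpha_i\ge r$ and $\beta_i\ge201\alpha_i$. Hence $\theta_i\le17\beta_i$, and
\[
H(y_i)-H(z_i)\ge200\alpha_i\ge3R_i,\qquad H(z_{i+1})-H(z_i)\ge19\beta_i. \tag{5.3}
\]
In particular $M_i\ge e^{\theta_i}$. Lemma 3.1, applied to $h,R_i,\theta_i,M_i$, gives a cube $\mathcal C_i$ and subsets $J_{i,j}$, $1\le j\le M_i$.

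{\it Step 2. The set and the system.} Let $W_i$ be the set of words $w=(j_0,\dots,j_{i-1})$ with $1\le j_a\le M_a$. Then $|W_i|=N_i$. To $w\in W_i$ attach the set of {\it labels}
\[
L_w=J_{0,j_0}\times\dots\times J_{i-1,j_{i-1}}\times\mathcal C_i\times\dots\times\mathcal C_{h-1}.
\]
We write a label as $x=(x_0,\dots,x_{h-1})$. The set $V$ is a disjoint union of {\it cells} $P_w$ (for $i\le h$) and $Q_w$ (for $i<h$), each a copy of $L_w$. Their points are written $P_w(x)$ and $Q_w(x)$. For $w\in W_i$ we draw the following edges, the first three kinds only when $i<h$.

\begin{center}
\begin{tabular}{llcc}
edge & end points & length & level\\ \hline
inner gate & $P_w(x),\ Q_w(x)$ & $1$ & $y_i$\\
outer gate & $Q_w(x),\ P_{wj}(x)$, where $x\in L_{wj}$ & $1$ & $z_{i+1}$\\
slide & $P_w(x),\ P_w(x')$, where $x_a=x'_a$ for $a\ne i$ & $|x_i-x_i'|/\theta_i$ & $Z$\\
reset & any two points of one cell & $2h$ & $Z$
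\end{tabular}
\end{center}

Let $d_k$ be the shortest-path metric in which an edge of length $\tau$ and level $l$ has weight $\tau e^{(k-l)_+}$. Then (2.1) holds, and $d_{k+1}=e\,d_k$ for $k\ge Z$. So the system has doubling time $Z+1$.

Let $T_*$ consist of one point $o\in P_\emptyset$ and one point $t_w\in P_w$ for each $w\in W_h$. Then $|T_*|=N_h+1\le e^{H(z_*+1)}$. Since $h\le H(z_*)$ and $\theta_i\le H(z_*)$,
\[
\ln|V|\le\ln\big(2(h+1)N_h\big)+60h^2\sum_i\theta_i^3\le H(z_*)^7. \tag{5.4}
\]

{\it Step 3. Proof of {\rm(5.2)}.} Let $\xi$ be admissible. The {\it excess} of an edge $f$ of length $\tau$ and level $l$ is $(|\Delta_f\xi|-\tau)_+$. Since $d_l(f)\le\tau$, its expectation is at most $C_0\pi_l\tau$ by (2.3). Let $m_w$ be the average of $\xi$ over $P_w$.

Fix $w\in W_i$, $i<h$, and $j$. By Lemma 3.1(a) we can couple uniform labels $x\in L_w$ and $x'\in L_{wj}$ so that they differ only in component $i$, with mean distance at most $2\theta_i$. Average the triangle inequality over the paths
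\[
P_w(x)\to P_w(x')\to Q_w(x')\to P_{wj}(x').
\]
Since $|L_{wj}|\ge e^{-3R_i}|L_w|$, we obtain
\[
|m_w-m_{wj}|\le4+e^{3R_i}X_w+Y_{wj}.
\]
Here $X_w$ is the average excess of all inner gates of $w$, which does not depend on $j$, and $Y_{wj}$ is the average total excess of the slide and the outer gate. We have $\E X_w\le C_0\pi_{y_i}$ and $\E Y_{wj}\le3C_0\pi_{z_{i+1}}$. By (5.3),
\[
\E\max_{w\in W_i,\,j}|m_w-m_{wj}|\le4+C_0N_ie^{3R_i}\pi_{y_i}+3C_0N_{i+1}\pi_{z_{i+1}}\le4+4C_0 .
\]
The average of $\xi$ over $Q_w$ is within $1+X_w$ of $m_w$, and $\E\sum_wX_w\le C_0h$. So the largest deviation of a cell average from $m_\emptyset$ has expectation at most $Ch$.

Finally, $\xi(t)$ differs from the average over its cell by at most $2h$ plus the average excess of the resets at $t$. The sum of these average excesses over $t\in T$ has expectation at most $2hC_0\pi_Z|T|\le2hC_0$. This proves (5.2).

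{\it Step 4. The field $\eta$.} Let $V_w$ be the union of the cells of all words beginning with $w$, including $w$ itself, and let $V_w'=V_w\setminus P_w$. Choose $i\in\{0,\dots,h-1\}$ and one of the following three cases, uniformly and independently. In the formulas, $x$ is the label of the point and $w$ runs over $W_i$.

\begin{itemize}
\item[1.] Put $\eta=h\sin\big(\varphi+\langle g,x_i\rangle/(2h\theta_i)\big)$, where $g\in\mathcal C_i$ and the angle $\varphi$ are independent and uniform.
\item[2.] With probability $\pi_{z_i+r}$, put $\eta=h^2\chi_w$ on each $V_w$ and $\eta=0$ elsewhere. Otherwise put $\eta\equiv0$.
\item[3.] With probability $\pi_{y_i+r}$, put $\eta=h^2\chi_w+h\chi'(x_i)$ on each $V'_w$ and $\eta=0$ elsewhere. Otherwise put $\eta\equiv0$.
\end{itemize}
All $\chi_w$ and $\chi'(x_i)$ are independent and uniform on $\{0,1\}$. At the end multiply $\eta$ by an independent random sign.

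We verify (2.2) conditionally on $i$ and the case. In case 1 the increment along every edge is at most its length, so $\eta$ is $1$-Lipschitz for $d_0$.

In case 2 the field changes only across the outer gates of level $z_i$, and by at most $h^2\le e^r$. So it is $1$-Lipschitz for $d_k$ when $k\ge z_i+r$. For smaller $k$ it suffices that $\eta\not\equiv0$ has probability at most $\pi_k$.

In case 3 the field changes by at most $h^2+h\le e^r$ across the inner gates of level $y_i$. Inside $V_w'$ only resets can change $x_i$, and they change $\eta$ by at most $h$. So the same argument applies with $y_i$ in place of $z_i$.

{\it Step 5. A cheap scheme has few crossing points.} Suppose, contrary to (5.1), that some scheme has value less than $h^2/40$ in (1.2) for $\eta$ and $T_*$. We may delete all links longer than $h^2/2$. Fix $1\le i<h$. For a point $u\in V$ write $u_i$ for the $i$-th component of its label. For $w\in W_i$ we define three objects.

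(A) Let $\mathcal A_w$ be the set of all $u_i$, where $u\in V_w$ is linked to a point outside $V_w$. By case 2, such a link has price at least $\pi_{z_i+r}/(6h)$.

(B) Let $\mathcal B_w$ be the set of all $u_i$, where $u\in V_w'$ is linked to a point outside $V_w'$, or is joined by a link of length at most $h/2$ to a point $v\in V_w'$ with $v_i\ne u_i$. By case 3, each such link has price at least $\pi_{y_i+r}/(6h)$.

Indeed, in (A) and (B), once $i$, the case and its rare alternative have occurred, the increment exceeds the length by at least $1$ with probability at least $1/2$.

(C) For a link $f=\{u,v\}$ put $\sigma_f=\min\big(1,|u_i-v_i|/(h\theta_i)^2\big)$. Conditionally on $i$ and case 1,
\[
\E|\Delta_f\eta|^2=h^2\Big(1-\big(\cos\tfrac1{h\theta_i}\big)^{|u_i-v_i|}\Big)\ge h^2(1-e^{-\sigma_f/2})\ge h^2\sigma_f/3.
\]
Since $|\Delta_f\eta|\le2h$ in this case, the conditional mean of $|\Delta_f\eta|$ is at least $h\sigma_f/6$. So the price of $f$ is at least $(h\sigma_f/6-\tau_f)_+/(3h)$. Let $e_w$ be the sum of $(h\sigma_f/6-\tau_f)_+$ over the links with both ends in $V_w$.

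The total price is less than $h^2$, each link has two ends, and $N_i\ge e^{H(z_i)}/2$. Hence the averages of $|\mathcal A_w|$, $|\mathcal B_w|$ and $e_w$ over $W_i$ are at most $24h^3e^{\alpha_i}$, $24h^3e^{\beta_i}$ and $3h^3/N_i$. For at least half of the words, none of the three quantities exceeds six times its bound. We have $1152h^3\le h^4\le e^{\alpha_i}\le e^{\beta_i}$ and $N_i\ge18h^3$. So for these words
\[
|\mathcal A_w|\le e^{R_i/32}/8,\qquad|\mathcal B_w|\le e^{\theta_i/8}/8,\qquad e_w\le1.
\]

Call a word $wj\in W_{i+1}$ {\it hard} if $e_w\le1$ and no point of $\mathcal B_w\cap J_{i,j}$ is within distance $h^2\theta_i^2$ of $\mathcal A_w$. By Lemma 3.1(b), at least a quarter of the words in $W_{i+1}$ are hard. This holds for each $i=1,\dots,h-1$. Therefore some word $\bar w\in W_h$ has at least $(h-1)/4$ hard prefixes.

{\it Step 6. Every hard prefix costs length $h/8$.} Take any path of the scheme from $o$ to $t_{\bar w}$. Let $wj$, with $w\in W_i$, be a hard prefix of $\bar w$. Note that $V_{wj}\subset V_w'\subset V_w$ and $o\notin V_w$.

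Let $u'$ be the first point of the path in $V_{wj}$. Go back from $u'$ as long as the path stays in $V'_w$, and call the last point reached $v$. Define $u$ in the same way with $V_w$. The points occur in the order $u,v,u'$, possibly coinciding, and
\[
u_i\in\mathcal A_w,\qquad v_i\in\mathcal B_w,\qquad u_i'\in J_{i,j}.
\]
Suppose that the part from $u$ to $u'$ has length less than $h/8$. Then every link between $v$ and $u'$ which changes the $i$-th component is of the kind described in (B). Hence $u_i'\in\mathcal B_w$. Also, summing over the links from $u$ to $u'$,
\[
\sum_f\sigma_f\le\frac6h\Big(\frac h8+e_w\Big)<1.
\]
Hence $|u_i-u_i'|<h^2\theta_i^2$. This contradicts the hardness of $wj$.

The part just considered ends at the first visit to $V_{wj}$, while the parts belonging to longer prefixes lie inside $V_{wj}$. So these parts do not overlap. The path therefore has length at least $h(h-1)/32>h^2/40$, a contradiction. This proves (5.1). $\Box$

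We can now state the main result.

{\bf Theorem 5.2.} {\it Let $H$ be any scale, $n\ge2$, $1\le\kappa\le\infty$ and $\lambda=\min(\kappa,\ell(n))$. Then
\[
c\,\frac{\lambda}{\ln(1+\lambda)}\le G(n,\kappa)\le C\,\frac{\lambda}{\ln(1+\lambda)}. \tag{5.5}
\]
Suppose in addition that for some integer $A\ge1$
\[
H(Ak)\ge H(k)^2,\qquad k\ge1. \tag{5.6}
\]
Then {\rm(5.5)} holds also for $G_0(n,\kappa)$, with $c$ depending on $b$ and $A$.}

{\bf Proof.} The upper bounds are Theorem 4.1. For bounded $\lambda$ the lower bounds follow from Lemma 2.1, applied to two points with $d_k=e^k$.

For large $\lambda$ take the largest $h$ with $z_*+2\le\lambda$, so that $h\asymp\lambda/\ln\lambda$. Apply Theorem 5.1 with $Z=z_*+1$ and $T=T_*$. Since $Z<\lambda$, we have $|T|\le e^{H(Z)}<n$, and the system has doubling time $\kappa$. Now $\Gamma(T)\ge\Gamma_\eta(T)/C_0\ge ch^2$, while $S(T)\le Ch$.

Under (5.6) take the largest $h$ with $A^3z_*+1\le\lambda$, and put $Z=A^3z_*$. Then $\ln|V|\le H(z_*)^8\le H(Z)$. So the same argument applies to $T=V$. $\Box$

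{\bf Corollary 5.1.} {\it For every scale there is a system on a countable set $V$ with the following properties. All admissible fields satisfy $\E\sup_{s,t}|\xi(s)-\xi(t)|\le C$. For one centred admissible field $\eta$, every countable chaining scheme has infinite value in {\rm(1.2)} with $T=V$.}

{\bf Proof.} For $\nu\ge1$ take the example of Theorem 5.1 with $h_\nu=2000\cdot8^\nu$, and with $Z$ so large that (5.2) applies to the whole set. Multiply its metrics and its field by $2^{-\nu}/h_\nu$. Glue these sets at their points $o$, adding distances through $o$. The first assertion follows by summing (5.2).

Choose $\nu$ with probability $2^{-\nu}$, and let $\eta$ be the $\nu$-th field, extended by its value at $o$. This field is admissible. Collapsing all other parts to $o$ turns any scheme into a scheme for the $\nu$-th part. By (5.1) the original scheme has value at least $4^{-\nu}h_\nu/40$, for every $\nu$. $\Box$

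{\bf Example 5.1. Subgaussian and sub-Weibull scales.} Let $\psi(p)=p^{1/m}$, $m>0$; for $m<1$ Cram\'er's condition may fail. Take $H(k)=\frac2m(e^{mk}-1)$. This is a scale with $b=2$, and it satisfies (5.6). In this example constants depend on $m$.

Let $\delta_p$, $p\ge1$, be pseudometrics on a set $V=T$ of at most $n$ points, with
\[
\delta_p\le\delta_q\le(q/p)^{1/m}\delta_p,\qquad p\le q. \tag{5.7}
\]
Then $d_k=\delta_{\exp(mk)}$ is a system. Every system arises in this way: put $\delta_p=\max(d_k,\,p^{1/m}e^{-k-1}d_{k+1})$ for $e^{mk}\le p\le e^{m(k+1)}$. For each increment $\Delta$ the following conditions are equivalent, up to multiplication of $\Delta$ by a constant:
\[
\text{(i) the tail bounds (2.2);}\qquad\text{(ii) }|\Delta|_p\le\delta_p\text{ for all }p\ge1;\qquad\text{(iii) }\E N(|\Delta|)\le1.
\]
Here $N(u)=\sum_k2^{-k-1}\pi_k^{-1}(u/d_k-1)_+$ is a Young function, possibly taking the value $+\infty$. (If $d_0=0$, each condition means $\Delta=0$.) This is an equivalence of the kind considered in [9], and we check it directly.

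Markov's inequality with $p=e^{mk}$ turns (ii) into $\PP(|\Delta|>e^{2/m}d_k)\le\pi_k$. If (i) holds and $e^{mk}\le p<e^{m(k+1)}$, then
\[
|\Delta|_p\le d_k+\sum_{a\ge0}d_{k+a+1}\pi_{k+a}^{1/p}\le Cd_k\le C\delta_p .
\]
By (2.3), (i) gives $\E N(|\Delta|/C_0)\le1$. Finally, (iii) gives $\PP(|\Delta|>2e^ad_k)\le2^{k+a+1}\pi_{k+a}\le\pi_k$ for $a=\lceil1/m\rceil$.

Theorem 5.2 now shows that, under any of the three hypotheses, the worst loss of chaining on $n$ points has exact order
\[
\frac{\ln\ln n}{\ln\ln\ln n},\qquad n\to\infty.
\]
Suppose also that the moments grow with speed $B$ in the sense of [10], that is, $\delta_{Bp}\ge2\delta_p$ for all $p$. Then the worst loss over all finite sets has exact order $\ln B/\ln\ln B$ as $B\to\infty$.

{\bf Example 5.2. Tails of lognormal type.} For $\psi(p)=\exp(p^\gamma)$, $\gamma>0$, the scale of Example 2.1 grows like $k^{1+1/\gamma}$. So $G(n,\infty)$ has exact order $(\ln n)^{\gamma/(\gamma+1)}/\ln\ln n$, with constants depending on the scale.

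{\bf Example 5.3. Power tails.} For $H(k)=bk$, which corresponds to the tail $u^{-b}$, we get $G(n,\infty)\asymp\ln n/\ln\ln n$ for large $n$.

\section{Concluding remarks.}

{\bf A.} The bound that beats chaining in Step 3 is an average over many parallel chains. One non-negative variable $X_w$ serves all continuations $wj$ at once, and a small set of links cannot replace it.

{\bf B.} The scales of Examples 5.2 and 5.3 do not satisfy (5.6), and there we have not determined the order of $G_0$. For power tails, (5.4) gives $\ln|V|\le C(h\ln h)^3$. Hence for large $n$
\[
c\,\frac{(\ln n)^{1/3}}{\ln\ln n}\le G_0(n,\infty)\le C\,\frac{\ln n}{\ln\ln n}.
\]

{\bf C.} The systems of Theorem 5.1 are not given as the moment metrics of linear forms in independent variables. We do not know the exact loss in that smaller class when no speed of growth is assumed.

\vspace{4mm}
{\bf References.}

{\bf 1. Aardal K., Chudak F.A., Shmoys D.B.} {\it A 3-approximation algorithm for the $k$-level uncapacitated facility location problem.} Inform. Process. Lett., 72 (1999), 161--167.

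{\bf 2. Bednorz W.} {\it A theorem on majorizing measures.} Ann. Probab., 34 (2006), 1771--1781.

{\bf 3. Borst S., Dadush D., Olver N., Sinha M.} {\it Majorizing measures for the optimizer.} arXiv:2012.13306.

{\bf 4. Chuzhoy J., Gupta A., Naor J., Sinha A.} {\it On the approximability of some network design problems.} ACM Trans. Algorithms, 4 (2008), no.~2.

{\bf 5. Dirksen S.} {\it Tail bounds via generic chaining.} Electron. J. Probab., 20 (2015); arXiv:1309.3522.

{\bf 6. Fan K.} {\it A minimax inequality and applications.} In: Inequalities III, Academic Press, 1972, 103--113.

{\bf 7. Gholami I., Hajiaghayi M.T.} {\it Nonuniform buy-at-bulk network design: tight approximation and LP integrality gap.} arXiv:2611.06894.

{\bf 8. Hu X., Wang H., Wu X.} {\it Majorizing measures for canonical processes with log-concave tails.} arXiv:2609.13959.

{\bf 9. Kozachenko Yu.V., Ostrovsky E., Sirota L.} {\it Equivalence between tails, Grand Lebesgue Spaces and Orlicz norms for random variables without Cramer's condition.} arXiv:1710.05260.

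{\bf 10. Lata{\l}a R., Tkocz T.} {\it A note on suprema of canonical processes based on random variables with regular moments.} Electron. J. Probab., 20 (2015); arXiv:1406.6584.

{\bf 11. Li S., Laekhanukit B.} {\it Polynomial integrality gap of flow LP for directed Steiner tree.} Proc. SODA 2022; arXiv:2110.13350.

{\bf 12. Ostrovsky E., Rogover E.} {\it Exact exponential bounds for the random field maximum distribution via the majorizing measures (generic chaining).} arXiv:0802.0349.

{\bf 13. Talagrand M.} {\it Regularity of Gaussian processes.} Acta Math., 159 (1987), 99--149.

{\bf 14. Talagrand M.} {\it Sample boundedness of stochastic processes under increment conditions.} Ann. Probab., 18 (1990), 1--49.

{\bf 15. Zosin L., Khuller S.} {\it On directed Steiner trees.} Proc. SODA 2002, 59--63.

\end{document}
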